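\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\GG}{\mathcal G}
\newcommand{\fg}{\mathfrak g}

\title{Identifying long-term causal effects from one confounded mediator:\\ the exact number of experimental arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments often end before the outcome of interest can be measured, and the observational records that do contain it are confounded. When one latent variable affects the treatment, the short-term mediator and the long-term outcome, existing ways of combining the two sources need proxies, instruments or restrictions on functional form. We show that an experiment with enough arms can replace all of these. Let the confounder have $k$ classes, let the treatment act through one mediator with $r$ values, and let the experiment record only that mediator, in $n$ arms. The structural equations are arbitrary. We prove that the long-term effect is generically identified if and only if the outcome takes at least $k$ values and $n(r-1)>rk(k-1)$. Above this threshold the whole causal model is identified, including the effects of doses that were never tested. At the threshold there are finitely many candidate effects, and more than one on an open set of models. Below it the candidates fill an interval. For continuous mediators we show that $k^2-k+1$ arms suffice under explicit conditions. For a binary confounder this means three arms, and we give the effect in closed form.
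\end{abstract}

\section{Introduction}

The value of a drug, a training programme or a product change often depends on outcomes that take years to appear. A randomised trial may last only weeks, and so reveals the effect of the treatment $X$ on a short-term mediator $M$ alone. Observational records follow units until the long-term outcome $Y$ is seen. In those records, however, a latent variable $W$ may drive $X$, $M$ and $Y$ together.

Van Goffrier, Maystre and Gilligan-Lee \cite{vg} studied this situation under the name \emph{confounded-mediator model} (CMM). They observed that experimental knowledge of the stage $X\to M$ helps to remove confounding from the stage $M\to Y$, with no further measurements. Their construction needs linear equations, no intercepts and a confounder with nonzero mean. Its partially linear extension is unbiased in the limit of vanishing treatment noise. The nonparametric method of Imbens, Kallus, Mao and Wang \cite{ikmw} needs three sequential short-term outcomes, two of which act as proxies for $W$. Can a single confounded mediator suffice, with no proxies and no assumed functional form?

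We answer this question for confounders with finitely many classes. The answer depends on a design choice, the number of arms $n$. With $k$ classes, $r$ mediator values and an outcome with at least $k$ values, the long-term effect is generically identified exactly when
\[
 n>k(k-1)\,\frac{r}{r-1}.
\]
So for a discrete mediator an A/B test is never enough, while three arms can be enough for a binary confounder.

The mechanism is as follows. At each mediator value, the observational data determine the latent classes up to $k(k-1)$ free parameters. Each arm then supplies $r-1$ equations, because randomisation reweights the classes by their inverse propensities. Counting equations suggests the threshold but does not prove it. The equations are nonlinear and coupled, so they could be redundant or have distant solutions. The effect could also be determined even when the parameters are not.

Our contributions are:
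\begin{enumerate}
\item A necessary and sufficient condition for generic identification of the long-term effect, for all numbers of classes, arms, and values of the treatment, mediator and outcome (Theorem~\ref{thm:main}).
\item Explicit conditions under which $k^2-k+1$ arms identify the model when the mediator is continuous. The dose and outcome may be continuous too (Theorem~\ref{thm:cont}).
\item A closed-form solution for a binary confounder (Proposition~\ref{prop:alg}).
\item An asymptotically normal estimator in the discrete case (Proposition~\ref{prop:est}).
\end{enumerate}

\section{Related work}

\paragraph{Long-term effects from combined data}
The surrogate index \cite{acik} and the selection correction of \cite{aci} rest on conditions that generally fail when one confounder affects all three variables \cite{ikmw}. Later methods bring in something else. They use sequential short-term outcomes \cite{ikmw}, proxies or equal confounding biases \cite{ghassami,hung}, or heterogeneity across data sources \cite{cai}. Others use an instrument for the mediator \cite{liu}, an extra experimental measurement that removes the confounding \cite{kawato}, or past experiments in which $Y$ was recorded \cite{bibaut}. Guo, Wen and Shpitser \cite{guo} treat the front-door graph \cite{pearl} with a confounded mediator by means of two proxies. We use only the graph and the two datasets of \cite{vg}. Our assumptions are not uniformly weaker: several of these works allow a continuous confounder, a binary treatment or a direct effect of $X$ on $Y$.

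Obradovi\'c \cite{obradovic} shows that a short-term experiment adds no identifying power unless the link between short-term and long-term outcomes is restricted. Our restrictions are full mediation and a bound on the number of classes. Under them the experiment is essential, and we determine how large it must be.

\paragraph{Latent class models}
Latent classes are usually identified from three conditionally independent measurements \cite{kruskal,amr}. Causal applications obtain these from proxies or multiple treatments \cite{kuroki,saha}. Given $M$ we have only two, namely $X$ and $Y$. The $k(k-1)$-dimensional ambiguity that remains is the one described by Henry, Kitamura and Salani\'e \cite{hks}, and Lemma~\ref{lem:obs} restates it. What is new here is that an experiment which never observes $Y$ removes it.

\paragraph{Generic global uniqueness}
We pass from local to global uniqueness by showing that two solutions share the left kernel of a Jacobian. This idea comes from rigidity theory \cite{connelly} and tensor identifiability \cite{co}. One more generic scalar measurement than the dimension is known to identify a point of a variety \cite{ggu}, and we use that style of argument when $r=2$. For $r\ge3$ an arm gives $r-1$ linked measurements, and that result does not apply.

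\section{Methods}

We first define the model and solve the case of a binary confounder. We then describe what the observational data leave open for general $k$, and show how the experiment settles it for continuous and for discrete mediators. Estimation comes last.

\subsection{Setting up the problem}

The nonparametric CMM is
\[
 W=u^W,\qquad X=F_X(W,u^X),\qquad M=F_M(X,W,u^M),\qquad Y=F_Y(M,W,u^Y),
\]
with independent noises, arbitrary measurable functions, and $W\in\{1,\dots,k\}$ for some $k\ge2$. A \emph{model} consists of class probabilities $\pi_w>0$, propensities $p_w(x)>0$, mediator laws $f(m\mid x,w)$, and outcome laws $G_{m,w}$ with means $g_{m,w}$. For continuous variables, read densities for probabilities and integrals for sums. Outcomes are integrable under every intervention considered.

Vectors in $\R^k$ are indexed by class. We write $\circ$ for the entrywise product, take quotients entrywise, and let $\iota_w$ be the $w$th basis vector. Put
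\[
 q_m(x)=\big(\pi_wp_w(x)f(m\mid x,w)\big)_w,\qquad \bar q(x)=\sum_mq_m(x),\qquad \rho(x)=\frac{\pi}{\bar q(x)}=\frac1{p(x)} .
\]
Since $\pi=\sum_x\bar q(x)$, a model is a pair $(q,G)$.

The experiment is run on the same population and assigns $n$ treatment values, the \emph{arms}, labelled $1,\dots,n$. The observational law of $(X,M,Y)$ and the experimental law of $M$ are
\begin{equation}\label{eq:data}
 P(x,m,\cdot)=\sum_wq_{m,w}(x)\,G_{m,w},\qquad e_m(x)=\rho(x)\cdot q_m(x)\quad(x\le n).
\end{equation}
The targets are the long-term dose--response curve and the effect between two arms:
\begin{equation}\label{eq:tau}
 \tau(x)=\EE[Y\mid \mathrm{do}(x)]=\sum_mg_m\cdot\big(\rho(x)\circ q_m(x)\big),\qquad \Delta=\tau(1)-\tau(2).
\end{equation}

A \emph{twin} of a model is a model with at most $k$ classes and the same data \eqref{eq:data}. Its quantities carry a tilde. A model is \emph{identified} if all its twins arise by relabelling the classes. The rank and genericity conditions below concern only the true model, and are not imposed on twins. Throughout,
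\[
 D=k(k-1).
\]

\subsection{Warm-up: a binary confounder and three arms}

Let $k=2$ and $n=3$. Write $\zeta(x,m)=\Pr(W=2\mid x,m)$. Two observable functions are affine in this posterior:
\begin{align*}
 \mu(x,m)&=\EE[Y\mid x,m]=g_{m,1}+(g_{m,2}-g_{m,1})\,\zeta(x,m),\\
 L(x,m)&=e_m(x)/P(x,m)=\rho_1(x)+(\rho_2(x)-\rho_1(x))\,\zeta(x,m).
\end{align*}
The coefficients depend only on $m$ in the first line and only on $x$ in the second. Comparing the two recovers $\zeta$.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $P(x,m)$, $\mu$ and $L$ at three arms. \emph{Output:} $\tau$ at those arms.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Find $u,v\in\R^3$, with $u\neq0$, solving the linear equations $\det[\one,\ \mu(\cdot,m),\ u\circ L(\cdot,m)-v]=0$ for all $m$.
\item Put $s(x,m)=u(x)L(x,m)-v(x)$ and $\bar s(x)=\EE[s(x,M)\mid X=x]$.
\item Solve the three linear equations $v(x)\bar s(x)=\theta_0+\theta_1\bar s(x)+\theta_2v(x)$.
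\item Let $a,b$ be the roots of $\xi^2-(\theta_2-\theta_1)\xi+\theta_0$. Put $\zeta=(s-a)/(b-a)$ and $\rho=(a+v,\,b+v)/u$.
\item Obtain $g_m$ by regressing $\mu(\cdot,m)$ on $\zeta(\cdot,m)$, and evaluate \eqref{eq:tau} with $q_m(x)=P(x,m)(1-\zeta,\zeta)$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
Suppose the three ratios $\kappa(x)=p_1(x)/p_2(x)$ differ from each other and from $1$. Suppose that for almost every $m$ we have $g_{m,1}\ne g_{m,2}$ and $\zeta(\cdot,m)$ is not constant. Suppose also that the six functions $\zeta(x,\cdot)$ and $\zeta(x,\cdot)\zeta(x',\cdot)$, $x<x'$, are linearly independent. Then Algorithm 1 returns $\tau$.
\end{proposition}

\begin{proof}
Each choice of $(u,v)$ gives $s(x,m)=\alpha(x)\zeta(x,m)+\beta(x)$, and every $(\alpha,\beta)$ arises exactly once. Step 1 says that $\det[\one,\zeta,\alpha\circ\zeta+\beta]=0$. Expand this in the six functions. Up to sign, the coefficients are the differences $\alpha(x)-\alpha(x')$ and $\beta(x)-\beta(x')$. So the solutions are exactly $s=a+(b-a)\zeta$ with constants $a\ne b$, and then $\rho=(a+v,b+v)/u$.

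Since $\EE[L\mid X=x]=1/P(x)$, we have $\bar s+v=u/P(x)$. The identity $\rho_2(x)\bar q_2(x)=\pi_2$ becomes $(b+v)(\bar s-a)=C(\bar s+v)$, where $C=\pi_2(b-a)$. This is step 3 with $\theta=(ab,\,C-b,\,C+a)$. The solution is unique, because $\one,\bar s,v$ have the same span as the independent vectors $\one$, $1/(\pi_1\kappa+\pi_2)$, $1/(\kappa-1)$. Step 4 therefore finds $\{a,b\}$. Exchanging the roots relabels the classes.
\end{proof}

\subsection{What the observational data leave open}

Let $\GG$ be the group of invertible $k\times k$ matrices with column sums one. Its tangent space $\fg$ consists of the matrices with column sums zero. Both have dimension $D$.

\begin{lemma}\label{lem:obs}
Fix $m$. Suppose $G_{m,1},\dots,G_{m,k}$ are linearly independent and $q_m(1),\dots,q_m(n)$ span $\R^k$. Then every twin has $k$ classes and, for some $A_m\in\GG$,
\begin{equation}\label{eq:gauge}
 \tilde q_m(x)=A_mq_m(x),\qquad \tilde G_m=A_m^{-\top}G_m .
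\end{equation}
Conversely, for any model, a transformation \eqref{eq:gauge} preserves the observational law.
\end{lemma}

\begin{proof}
The measures $P(x,m,\cdot)$ span the same $k$-dimensional space as the $G_{m,w}$, and they lie in the span of the $\tilde G_{m,v}$. Hence $G_m=A_m^\top\tilde G_m$ with $A_m$ invertible. Total masses give $A_m^\top\one=\one$, and comparing coefficients in \eqref{eq:data} gives $\tilde q_m=A_mq_m$. The converse follows by substitution.
\end{proof}

The experiment must force the matrices $A_m$ to be one and the same permutation. We use two conditions on the propensities.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(P1)] No nonzero $c\perp\one$ satisfies $c\cdot\rho(x)=0$ at $k-1$ arms.
\item[(P2)] The $D+1$ functions $1$ and $\rho_w/\rho_v$, $w\ne v$, are linearly independent on the arms.
\end{itemize}
Both hold for almost every $p$ when $n\ge D+1$ (Appendix~\ref{app:rare}).

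\begin{lemma}\label{lem:perm}
Assume (P2). If a twin has $A_m=A$ for almost all $m$, and $\tilde\rho(x)=A^{-\top}\rho(x)$ at every arm, then $A$ is a permutation matrix.
\end{lemma}

\begin{proof}
At every arm $\tilde\pi=\tilde\rho(x)\circ A\bar q(x)$, that is,
\[
 \tilde\pi_v=\sum_{w,w'}(A^{-1})_{wv}A_{vw'}\,\pi_{w'}\,\rho_w(x)/\rho_{w'}(x).
\]
By (P2), $(A^{-1})_{wv}A_{vw'}=0$ whenever $w\ne w'$. Each column of $A^{-1}$ is nonzero, so each row of $A$ has a single nonzero entry. An element of $\GG$ with this property is a permutation matrix.
\end{proof}

\subsection{Continuous mediators}

Let $M$ have positive densities $f(\cdot\mid x,w)$. The treatment may be discrete or range over an interval. In the second case we require, of all models, that $x\mapsto p_w(x)f(\cdot\mid x,w)$ be continuous in $L^1$. The observational law is then defined at each dose.

\begin{theorem}\label{thm:cont}
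Let $n=k^2-k+1$. Assume (P1), (P2) and the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] For almost every $m$, the laws $G_{m,1},\dots,G_{m,k}$ are linearly independent.
\item[(ii)] The $k^n$ functions $m\mapsto\prod_{x\le n}f(m\mid x,w_x)$, indexed by $(w_1,\dots,w_n)$, are linearly independent on every set of positive measure.
\end{itemize}
Then the model is identified. In particular, the law of $Y$ under $\mathrm{do}(x)$ is identified at every dose, tested or not.
\end{theorem}

For example, (ii) holds if $M\mid x,w\sim\mathcal N(\mu_{x,w},\sigma^2)$ and the sums $\sum_x\mu_{x,w_x}$ are distinct. The products are then distinct exponentials times a common factor. This covers almost every table of means, though not an exactly additive one. Twins need not be Gaussian.

\begin{proof}
Call a polynomial in $y=(y(1),\dots,y(n))\in(\R^k)^n$ \emph{multilinear} if it is linear and homogeneous in each vector $y(x)$ that it involves. A nonzero multilinear polynomial is nonzero at $y=q_m$ for almost every $m$. To see this, multiply it by one coordinate of each absent $y(x)$ and apply (ii). In particular $q_m(1),\dots,q_m(k)$ are independent, so Lemma~\ref{lem:obs} applies to any twin for almost every $m$.

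Fix a twin. Define linear maps $K(y),\tilde K(y):\fg\to\R^n$ by
\[
 (K(y)B)_x=\rho(x)\cdot By(x),\qquad (\tilde K(y)B)_x=\tilde\rho(x)\cdot By(x).
\]
For generic $y$, any $D$ rows of $K(y)$ are independent. Indeed, set $y(x)=\iota_w$ on $k-1$ of those arms for each $w$, and apply (P1) to the columns of $B$.

Consider the following linear system for $B\in\fg$, whose coefficient matrix is $\tilde K(y)$:
\begin{equation}\label{eq:lin}
 \tilde\rho(x)\cdot(I+B)y(x)=\rho(x)\cdot y(x),\qquad x\le n .
\end{equation}
The twin matches the experiment, so $B=A_m-I$ solves it at $y=q_m$. Let $j\le D$ be the maximal rank of $\tilde K(y)$. The minors of order $j+1$ of the augmented matrix are multilinear and vanish at almost every $q_m$. Hence they vanish identically. Near a generic $y$, Cramer's rule therefore gives a smooth solution $B(y)$ of \eqref{eq:lin}.

Fix such a $y$ and put $A=I+B(y)$. Since $n>D$, there is $t\ne0$ with $t^\top\tilde K(y)=0$. Sum \eqref{eq:lin} with the fixed weights $t(x)$ and differentiate in $y$. The derivative of $B(y)$ drops out, leaving
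\begin{equation}\label{eq:supp}
 t(x)\big(A^\top\tilde\rho(x)-\rho(x)\big)=0,\qquad x\le n.
\end{equation}
For $B'\in\fg$ we have $AB'\in\fg$, so \eqref{eq:supp} gives $t^\top K(y)B'=t^\top\tilde K(y)(AB')=0$. As any $D$ rows of $K(y)$ are independent, all $D+1$ entries of $t$ are nonzero. Thus $\rho(x)=A^\top\tilde\rho(x)$ at every arm. By (P2) the vectors $\rho(x)$ span $\R^k$, so $A\in\GG$.

At $y=q_m$, equation \eqref{eq:lin} now reads $K(q_m)(A^{-1}A_m-I)=0$. A maximal minor of $K$ is a nonzero multilinear polynomial, so $A_m=A$ for almost every $m$. By Lemma~\ref{lem:perm}, $A$ is a permutation. After relabelling, $\tilde G=G$. Then (i) and \eqref{eq:data} give $\tilde q_m(x)=q_m(x)$ at every dose.
\end{proof}

\subsection{The exact number of arms}

Now let $X$, $M$ and $Y$ take $N$, $r$ and $\ell$ values, those of $Y$ being distinct real numbers. \emph{Generic} means outside a Lebesgue-null set of models.

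\begin{theorem}\label{thm:main}
Let $k,r,\ell\ge2$ and $2\le n\le N$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $\ell\ge k$ and $n(r-1)>rD$, a generic model is identified.
\item[(b)] If $\ell\ge k$ and $n(r-1)=rD$, a generic model has finitely many twins. On a nonempty open set of models, some twin has a different value of $\Delta$.
\item[(c)] If $\ell<k$ or $n(r-1)<rD$, the values of $\Delta$ over the twins of a generic model contain an interval of positive length.
\end{itemize}
Hence the long-term effect is generically identified if and only if $\ell\ge k$ and $n(r-1)>rk(k-1)$.
\end{theorem}

The proof of (a) uses only the linear independence of $G_{m,1},\dots,G_{m,k}$ for each $m$. So for generic $q$ it applies to every outcome with this property, discrete or continuous.

The map $e(q)=(e_m(x))_{m<r,\,x\le n}$ is rational and homogeneous in $q$, so we may ignore the constraint that $q$ has total mass one. We omit $m=r$ because $\sum_me_m(x)$ equals the total mass. Write $Aq=(A_mq_m)_m$ for $A\in\GG^r$. Call $A$ a \emph{solution} at $q$ if $e(Aq)=e(q)$ and the denominators of $e(Aq)$ are positive. Call it \emph{trivial} if all $A_m$ are the same permutation. Define the $n(r-1)\times rD$ Jacobian
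\[
 J(q)B=\frac{d}{ds}\,e\big((I+sB)q\big)\Big|_{s=0},\qquad B\in\fg^r .
\]

Borrowing a term from rigidity theory, we call $t=(t_m(x))_{m<r,\,x\le n}$ a \emph{stress} of $q$ if $t^\top J(q)=0$. Set $t_r=0$ and $\bar t(x)=\sum_mt_m(x)q_m(x)/\bar q(x)\in\R^k$. Then $t\cdot e(q)=\sum_{x\le n}\pi\cdot\bar t(x)$. Its gradient with respect to $q_m(x)$, for $x\le n$, is
\begin{equation}\label{eq:grad}
 \phi_m(x)=t_m(x)\rho(x)+\beta(x),\qquad \beta(x)=\sum_{x'\le n}\bar t(x')-\rho(x)\circ\bar t(x).
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:rare}.

\begin{lemma}\label{lem:rank}
If $n(r-1)\ge rD$, then $J(q)$ is injective for generic $q$.
\end{lemma}

\begin{lemma}\label{lem:stress}
If $r\ge3$ and $n(r-1)>rD$, a generic $q$ has a stress $t$ for which the linear system
\begin{equation}\label{eq:contact}
 c_m\cdot\phi_m(x)=t_m(x)\,u(x)\qquad(m<r,\ x\le n),
\end{equation}
with unknowns $c_1,\dots,c_{r-1}\perp\one$ and $u\in\R^n$, has only the zero solution.
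\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $A(q)$ be a solution that is a $C^1$ function of $q$ on an open set. Then every stress $t$ of $\tilde q=A(q)q$ is a stress of $q$, and $\phi_m(x)=A_m^\top\tilde\phi_m(x)$.
\end{lemma}

\begin{proof}
Put $T=t\cdot e$ with $t$ fixed. Differentiating $T(A(q)q)=T(q)$ in a direction $\dot q$ gives
\[
 \nabla T(\tilde q)\cdot(A\dot q+\dot Aq)=\nabla T(q)\cdot\dot q .
\]
Here $\dot Aq=(\dot AA^{-1})\tilde q$ with $\dot AA^{-1}\in\fg^r$, so this term contributes nothing. That proves the gradient identity. For $\dot q=Bq$ with $B\in\fg^r$, we have $A\dot q=(ABA^{-1})\tilde q$. The left side then vanishes, so $t$ is a stress of $q$.
\end{proof}

We also use three standard facts about semialgebraic sets \cite{vdd}. Such a set is null unless it has interior. Its dimension is at most that of a projection plus the largest fibre dimension, and projection does not increase dimension. A semialgebraic family of nonempty sets over an open set has a $C^1$ selection on a smaller open set.

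\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (a) and (b) we have $n\ge D+1$. So the hypotheses of Lemma~\ref{lem:obs} hold generically, and every twin comes from a solution $A$.

\emph{Part (a), $r\ge3$.} Suppose the semialgebraic set of $q$ with a nontrivial solution is not null. Take a $C^1$ selection of nontrivial solutions on an open set. In that set choose $q$ satisfying (P2) and the conclusions of Lemmas~\ref{lem:rank} and~\ref{lem:stress}.

The stresses of $\tilde q$ form a space of dimension at least $n(r-1)-rD$. By Lemma~\ref{lem:transfer} it lies in the space of stresses of $q$, which has exactly that dimension. The two spaces are therefore equal, and the gradient identity holds for the stress $t$ of Lemma~\ref{lem:stress}.

Fix a class $v$ and put $a_m=A_m^{-1}\iota_v$, so that $\one\cdot a_m=1$. By \eqref{eq:grad}, the identity reads
\[
 a_m\cdot\phi_m(x)=t_m(x)\tilde\rho_v(x)+\tilde\beta_v(x).
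\]
For $m=r$ it gives $\tilde\beta_v=a_r\cdot\beta$. Consequently
\[
 (a_m-a_r)\cdot\phi_m(x)=t_m(x)\big(\tilde\rho_v(x)-a_r\cdot\rho(x)\big).
\]
This is \eqref{eq:contact}, so $a_m=a_r$ and $\tilde\rho_v=a_r\cdot\rho$. As $v$ was arbitrary, $A_m=A_r$ for all $m$ and $\tilde\rho=A_r^{-\top}\rho$. By Lemma~\ref{lem:perm} the solution is trivial, a contradiction.

\emph{Part (a), $r=2$.} Here $n>2D\ge2k$. Put $y(x)=(q_1(x),q_2(x))\in\R^{2k}$ and $s=\sum_{x\le N}y(x)$. Then $e_1(x)=F(s,y(x))$, where
\[
 F(s,y)=\sum_w(s_{1,w}+s_{2,w})\,\frac{y_{1,w}}{y_{1,w}+y_{2,w}} .
\]
Suppose $s>0$ and $F(As,Ay)=F(s,y)$ identically in $y$. Comparing poles, each form $y_{1,w}+y_{2,w}$ is proportional to some $(A_1y_1+A_2y_2)_v$. So $A_1=A_2$ has one nonzero entry per row, and $A$ is trivial.

Thus, given $s>0$ and a nontrivial $A$, the equation for arm $x$ confines $y(x)$ to a hypersurface. Let $\mathcal N$ be the set of $(s,y(1),\dots,y(n))$, with $s>0$ treated as a free variable, that satisfy all $n$ equations for some nontrivial $A$. Then
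\[
 \dim\mathcal N\le 2k+2D+n(2k-1)<2k(n+1).
\]
Also $\mathcal N$ is invariant under positive rescaling of each $y(x)$.

Suppose the set of $q$ with a nontrivial solution has interior. Choose an interior point at which $y(1),\dots,y(n)$ span $\R^{2k}$. Near it, the map $(q,\lambda)\mapsto(s,\lambda_1y(1),\dots,\lambda_ny(n))$ takes values in $\mathcal N$. But this map is a submersion at $\lambda=\one$, because the variations $\dot y(x)=-\dot\lambda_xy(x)$ fix its last $n$ components and move $s$ arbitrarily. This contradicts the dimension bound.

\emph{Finiteness in (b).} Suppose a non-null set of $q$ has a solution with $J(Aq)$ singular. Apply Lemma~\ref{lem:transfer} to a $C^1$ selection. Every $q$ in an open set then has a nonzero stress. As $J$ is square, this contradicts Lemma~\ref{lem:rank}. So for generic $q$ every solution is isolated, by the inverse function theorem. A discrete semialgebraic set is finite.

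The rest of (b) is proved in Section~\ref{sec:ex} for $k=2$ and in Appendix~\ref{app:equal} for $k\ge3$. Part (c) is proved in Appendices~\ref{app:few} and~\ref{app:coarse}.
\end{proof}

\subsection{Estimation}

Let $\Phi(\theta)$ list the cell probabilities \eqref{eq:data} of a discrete model $\theta$, and let $\hat\Phi$ list the empirical frequencies. Let $\Theta$ be the compact set of models with all $\pi_w,p_w(x)\ge\delta$, for a fixed $\delta>0$. Choose $\hat\theta\in\Theta$ to minimise $\|\Phi(\cdot)-\hat\Phi\|_2$, and compute $\hat\tau$ from it.

\begin{proposition}\label{prop:est}
In case (a) of Theorem~\ref{thm:main}, let $\theta$ be a generic interior point of $\Theta$. Suppose the samples are independent and i.i.d., and that the observational sample and each arm form fixed positive fractions of a total size $S$. Then $\sqrt S(\hat\tau-\tau)$ converges to a centred normal law.
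\end{proposition}

\begin{proof}
Consider a first-order variation that fixes $\Phi$. Since the $q_m(x)$ span $\R^k$, it has $\dot G_m=-B_m^\top G_m$ for some $B_m$, and total masses give $B_m\in\fg$. Independence of the $G_{m,w}$ gives $\dot q_m=B_mq_m$. Then $J(q)B=0$, so $B=0$. Thus $\Phi$ is an immersion at $\theta$.

By Theorem~\ref{thm:main}(a) and compactness, $\Phi(\Theta)$ is a smooth manifold near $\Phi(\theta)$, and $\tau$ is a smooth function on it. Nearest-point projection onto this manifold is smooth nearby. So $\hat\tau$ is locally a smooth function of $\hat\Phi$, and the delta method applies.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Required numbers of arms}

By Theorem~\ref{thm:main}, the least sufficient number of arms is $\lfloor rD/(r-1)\rfloor+1$.
\begin{center}
\begin{tabular}{c|cccc}
 & $r=2$ & $r=3$ & $r=4$ & $r\ge D+2$\\\hline
$k=2$ & 5 & 4 & 3 & 3\\
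$k=3$ & 13 & 10 & 9 & 7\\
$k=4$ & 25 & 19 & 17 & 13
\end{tabular}
\end{center}

\subsection{Two effects from the same data at the threshold}\label{sec:split}

After a transformation \eqref{eq:gauge}, the effect becomes $\tilde\Delta=\sum_mg_m\cdot\Gamma_m(A,q)$, where
\begin{equation}\label{eq:Gamma}
 \Gamma_m=\Lambda_{m,1}-\Lambda_{m,2},\qquad \Lambda_{m,x}(A,q)=A_m^{-1}\big(\tilde\rho(x)\circ A_mq_m(x)\big).
\end{equation}
Let $n(r-1)=rD$ and $N=n$. Call $(q,A)$ a \emph{splitting pair} if $q$ and $Aq$ are positive, $e(Aq)=e(q)$, $J(q)$ is invertible, and $\Gamma(A,q)\ne\Gamma(I,q)$.

One splitting pair proves the second claim of Theorem~\ref{thm:main}(b). Take all $G_{m,w}$ close to one positive law, so that $\tilde G$ is also positive. Take $g$ outside a hyperplane, so that $\tilde\Delta\neq\Delta$. By the implicit function theorem, each $q'$ near $Aq$ has a solution near $A^{-1}$. So every model near $(Aq,\tilde G)$ has a twin near $(q,G)$, with a different effect. If $N>n$, pad $q$ with zeros and argue in the same way. Positivity of the twin holds on the open set where each extra vector $q'_m(x)$ is small and nearly parallel to $A_mq_m(1)$.

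For $k=2$, equality occurs only at $(r,n)=(2,4)$ and $(3,3)$. Write $\zeta(x,m)=\frac12+y(x,m)$, $u(x)=\EE[y\mid X=x]$ and $\bar u=\EE[y]$. Each $A_m$ fixes $P(x,m)$ and acts on $y(\cdot,m)$ by an arbitrary invertible affine map. From \eqref{eq:data},
\[
 \frac{e_m(x)}{P(m\mid x)}-1=E_m(x):=\frac{\big(y(x,m)-u(x)\big)\big(\bar u-u(x)\big)}{\frac14-u(x)^2}.
\]
A kernel vector of $J$ is a variation $\dot y(x,m)=\alpha_m+\beta_my(x,m)$ with $\dot E=0$. If $\alpha_m=\alpha$ and $\beta_m=\beta$ for all $m$, then $\dot E=E\,(2u\alpha+\beta/2)/(\frac14-u^2)$. Such a kernel vector is zero as soon as two arms have $E\neq0$ and different $u$. This holds in both examples, so it suffices to show that $\alpha_m$ and $\beta_m$ are constant in $m$. In both, $P(m\mid x)=1/r$.

\paragraph{Four arms and a binary mediator}
Let $X$ be uniform, and let $20\,y(x,\cdot)$ at the four arms be
\[
 (1,1),\quad(1,-1),\quad(2,0),\quad(-4,0).
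\]
Let $A_1=I$ and let $A_2$ negate $y$. Both models have $\bar u=0$ and $E(1)=E(2)=0$, and arms 3 and 4 are unchanged. So the experimental laws agree. For a kernel vector, arm 2 gives $\dot u(2)=\dot{\bar u}$, that is, $\beta_1=\beta_2$. Arm 1 gives $\dot y(1,1)=\dot y(1,2)$, so $\alpha_1=\alpha_2$. Hence $J(q)$ is invertible. With $\gamma_m=g_{m,2}-g_{m,1}$, the two effects are
\[
 \Delta=(\gamma_2-\gamma_1)/40,\qquad\tilde\Delta=(\gamma_2+\gamma_1)/40 .
\]
They have opposite signs when $\gamma_1>\gamma_2>0$.

\paragraph{Three arms and a ternary mediator}
Let $P(x)=(2,1,3)/6$, and take
\[
 20\,y:\ (-3,-3,-3),\ (6,0,3),\ (0,4,-1);\qquad 20\,\tilde y:\ (-3,3,0),\ (6,0,3),\ (0,-4,1).
\]
On this scale the three affine maps are $\xi\mapsto\xi$, $-\xi$ and $(\xi+3)/2$. Both models have $\bar u=0$ and $E(1)=0$. Arm 2 is unchanged and arm 3 is negated, so the experimental laws agree.

For a kernel vector, arm 1 forces $\dot y(1,\cdot)$ to be a constant $\alpha'$. Thus $\dot y(x,m)=\alpha'+\beta_my'(x,m)$, where $y'=y+3/20$. At $x=2,3$, the equation $\dot E=0$ forces $\dot y(x,\cdot)\in\operatorname{span}\{\one,y'(x,\cdot)\}$. So $(\beta_m)_m\in\operatorname{span}\{\one,1/y'(x,\cdot)\}$ for both arms. The vectors $\one$, $(\frac19,\frac13,\frac16)$ and $(\frac13,\frac17,\frac12)$ are independent. Hence $\beta_m$ and $\alpha_m$ are constant, and $J(q)$ is invertible.

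Finally, the second entry of $\Lambda_{1,x}$ is $\frac16(\frac12+y(x,1))/(\frac12+u(x))$. It changes from $1/6$ to $7/60$ at arm 1 and is unchanged at arm 2. So this is a splitting pair too.

\section{Conclusion}

We have determined when a short-term experiment and confounded observational data identify a long-term effect through a single mediator, for a confounder with finitely many classes. Additional arms can take the place of proxies and of linearity. The number required grows quadratically in the number of classes, and a richer mediator reduces it by at most a factor of two.

Under the conditions of Lemma~\ref{lem:obs}, the number of classes is the dimension of the span of the measures $P(x,m,\cdot)$. The identified model is therefore the unique explanation of the data with the fewest classes. That there are no further classes remains an assumption. Theorem~\ref{thm:main}(c) shows that some such bound is needed, since a fixed discrete design fails once $k(k-1)\ge n$. Our results do not cover continuous confounders, such as the Gaussian one in \cite{vg}, or direct effects of the treatment. Proposition~\ref{prop:est} is pointwise, and the variance may be large near the exceptional models.

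\appendix

\section{Jacobian Algebra}\label{app:rare}

\subsection{Rare mediator values}

A lower bound on the generic rank of a rational matrix can be checked at any one point where the matrix is defined, positive or not. We use points at which all mediator values but the last are rare.

Fix positive $\pi$ and $p$, and arbitrary vectors $z_m(x)\in\R^k$ for $m<r$ and $x\le n$. Set $z_m(x)=0$ for $x>n$. Define
\[
 q^\epsilon_m(x)=\epsilon z_m(x)\quad(m<r),\qquad q^\epsilon_r(x)=\pi\circ p(x)-\epsilon\sum_{m<r}z_m(x).
\]
Then $\rho=1/p$ for every $\epsilon$. Any variation of $q$ gives $\dot\rho=(\dot\pi-\rho\circ\dot{\bar q})/\bar q$. For the variation $Bq$ at $\epsilon=0$, we have $\dot{\bar q}=B_r\bar q$ and $\dot\pi=B_r\pi$. So $\dot\rho$ has entries
\begin{equation}\label{eq:h}
 h_w=\sum_{v\ne w}(B_r)_{wv}\,\frac{\pi_v}{\pi_w}\Big(\rho_w-\frac{\rho_w^2}{\rho_v}\Big).
\end{equation}
Therefore $J(q^\epsilon)/\epsilon\to J_0(z)$, where
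\[
 (J_0(z)B)_{m,x}=\rho(x)\cdot B_mz_m(x)+h(x)\cdot z_m(x).
\]
Regard functions on the arms as vectors in $\R^n$. Let $\mathcal R=\{c\cdot\rho:c\perp\one\}$, and let $\mathcal H_w$ be the space of functions \eqref{eq:h}. We need one more condition.
\begin{itemize}
\item[(P3)] For each $w$, the $2k-2$ functions $\rho_v-\rho_w$ and $\rho_w-\rho_w^2/\rho_v$, $v\neq w$, are linearly independent on every set of $2k-2$ arms.
\end{itemize}

Conditions (P1)--(P3) are generic when $n\ge D+1$. Each concerns linearly independent Laurent polynomials, and any $j$ such functions are independent on $j$ generic points. The constraint $\sum_xp_w(x)=1$ does no harm. Each determinant in (P1) and (P3) involves at most $2k-2\le n-1$ arms, and (P2) is unchanged by rescaling each $p_w$.

\subsection{Proof of Lemma~\ref{lem:rank}}

We show that under (P1) and (P3) the map $J_0(z)$ is injective for some $z$, and hence for generic $z$.

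Put $j=n-D\ge1$. The hypothesis says that $(r-1)j\ge D$. For each $m<r$ we partition the arms into sets $X_{m,1},\dots,X_{m,k}$. Each class gets $k-1$ arms, which leaves a surplus of $j$. Going through $m=1,\dots,r-1$, give the surplus to class 1 until it has received $k-1$ in total, then to class 2, and so on. Give any remainder to class $k$. Every class receives a total surplus of at least $k-1$, at consecutive values of $m$. At most one class receives surplus at both $m-1$ and $m$.

Place the arms on a circle and take the sets $X_{m,w}$ to be arcs of these sizes. If class $w$ receives surplus at both $m-1$ and $m$, rotate the $m$th partition so that $X_{m,w}$ begins with the last $k-1$ arms of $X_{m-1,w}$. The arcs in which $w$ receives surplus then form a chain that covers at least $2k-2$ arms.

Set $z_m(x)=\iota_w$ on $X_{m,w}$, and suppose $J_0(z)B=0$. On $X_{m,w}$ we have $h_w=-(B_m\iota_w)\cdot\rho$, and the right side lies in $\mathcal R$. Successive arcs of the chain share $k-1$ arms, so by (P1) these elements of $\mathcal R$ coincide along the chain. Thus $h_w$ agrees with one element of $\mathcal R$ on $2k-2$ arms. By (P3), the off-diagonal entries in row $w$ of $B_r$ vanish. This holds for every $w$, so $B_r=0$ and $h=0$. Then (P1) gives $B_m\iota_w=0$ for all $m$ and $w$. \qed

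\subsection{Proof of Lemma~\ref{lem:stress}}

It suffices to find one $q$ with $J(q)$ injective and with such a stress. Indeed, fix $rD$ independent rows of $J(q)$. Keeping the other coordinates of $t$ fixed extends $t$ to a stress that depends rationally on $q$. Some maximal minor of \eqref{eq:contact} is then a nonzero rational function of $q$.

\emph{Step 1: a stress with no zero entry.} For generic $(\pi,p,z)$, the matrix $J_0(z)$ is injective and has more rows than columns. So some row can be deleted without losing injectivity. By symmetry among the arms and among the values $m<r$, this is generically true of every row. Each row is then a combination of the others, and a generic vector in the left kernel has no zero entry. Fix such $\pi$ and $p$, satisfying (P1).

Row $(m,x)$ of $J_0(z)$ is linear in $z_m(x)$. Rescaling these vectors, we obtain $z$ such that $J_0(z)$ is injective and its rows sum to zero. The rows sum to zero exactly on the linear space
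\[
 \mathcal Z=\Big\{z:\ z_{m,w}\perp\mathcal R\ \text{ and }\ Z_w:=\sum_{m<r}z_{m,w}\perp\mathcal H_w\ \text{ for all }m,w\Big\}.
\]
Hence $J_0(z)$ is injective for generic $z\in\mathcal Z$.

\emph{Step 2: the choice of $z$.} For $z\in\mathcal Z$ define
\[
 b_w(x)=\frac1{\pi_w}\Big(\sum_{x'\le n}\rho_w(x')Z_w(x')-\rho_w(x)^2Z_w(x)\Big).
\]
The map $Z_w\mapsto b_w$ is injective on $\mathcal R^\perp$. For if $b_w=0$, then $Z_w=Cp_w^2$ with $C=C\sum_{x\le n}p_w(x)$. If $C\ne0$, this forces $N=n$. Orthogonality to $\rho_v-\rho_w$ then gives $\sum_xp_w(x)^2/p_v(x)=1$. By the equality case of Cauchy--Schwarz, $p_v=p_w$, contrary to (P1).

As $z$ ranges over $\mathcal Z$, the $Z_w$ range independently over the spaces $(\mathcal R+\mathcal H_w)^\perp$. These have dimension at least
\[
 n-2(k-1)\ge(k-1)+(k-2)^2\ge k-1 .
\]
So we can make $b_1,\dots,b_{k-1}$ independent and $b_k=0$. It follows that $c\mapsto c\cdot b$ is injective on $\one^\perp$ for generic $z\in\mathcal Z$. Fix $z\in\mathcal Z$ with this property and with $J_0(z)$ injective. Choose a set $S$ of $k-1$ arms such that $c\mapsto(c\cdot b)|_S$ is still injective on $\one^\perp$.

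\emph{Step 3: the choice of $t$.} Let $t_1(x)=1/2$ for $x\in S$, and let all other $t_m(x)$ with $m<r$ equal $1$. Put $z'_m(x)=z_m(x)/t_m(x)$, and form $q^\epsilon$ from $z'$. Then $J_0(z')$ is injective and $t^\top J_0(z')=0$. So for small $\epsilon\neq0$, $J(q^\epsilon)$ is injective and has stresses $t^\epsilon\to t$. By \eqref{eq:grad}, $\beta^\epsilon/\epsilon\to b$.

Suppose \eqref{eq:contact} has a nonzero solution along a sequence $\epsilon\to0$. It reads
\[
 c_m\cdot\rho+(c_m\cdot\beta^\epsilon)/t_m^\epsilon=u,\qquad m<r.
\]
The $c_m$ cannot all vanish, so normalise $\sum_m\|c_m\|^2=1$. Subtracting equations gives $(c_m-c_1)\cdot\rho=O(\epsilon)$. By (P1), along a subsequence all $c_m$ tend to the same nonzero $c\perp\one$.

Now subtract the equations for $m=1$ and $m=2$, divide by $\epsilon$, and pass to the limit. Since $\mathcal R$ is closed, it contains $(c\cdot b)(1/t_1-1/t_2)$. This function equals $c\cdot b$ on $S$ and vanishes on the other $n-k+1\ge k-1$ arms. By (P1) it is zero. Hence $c=0$, a contradiction. \qed

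\section{Proofs of Non-Identification}

\subsection{At the threshold}\label{app:equal}

Let $k\ge3$, $n(r-1)=rD$ and $N=n$. We construct a splitting pair in the sense of Section~\ref{sec:split}. Take each $p(x)$ to be a positive multiple of a vector
\begin{equation}\label{eq:curve}
 \Big(1+d,\ 1-d,\ \frac{1-d^2}{Q(d)},\ p_4,\dots,p_k\Big),\qquad Q(d)=1+2d+3d^2,
\end{equation}
with $|d|<1$ and $p_4,\dots,p_k>0$. All such multiples satisfy
\begin{equation}\label{eq:harm}
 \rho_1=3\cdot\frac{2}{p_1+p_2}-3\rho_2+\rho_3 .
\end{equation}

\emph{Conditions (P1) and (P3) hold for generic parameters in \eqref{eq:curve}.} They are unaffected by rescaling each $p(x)$. So it suffices that, for each $w$, the functions $\rho_1,\dots,\rho_k$ and $\rho_w^2p_v$, $v\ne w$, be linearly independent in $(d,p_4,\dots,p_k)$. Separate terms by their monomials in $p_4,\dots,p_k$. The functions $p_1,p_2,p_3$ are independent, and $\rho_1,\rho_2,\rho_3$ form a basis of $\operatorname{span}\{1,\frac1{1+d},\frac1{1-d}\}$. This settles $w\ge4$. For $w\le3$, two functions $\rho_w^2p_v$ with $v\le3$ remain. If $w\in\{1,2\}$, one has a double real pole and the other has poles at the non-real roots of $Q$. If $w=3$, one has a double pole only at $1$ and the other only at $-1$. Independence follows.

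\emph{The propensities can be normalised.} We have $(1-d^2)/Q(d)=1-2d+6d^3/Q(d)$. So the graph of this function has points on both sides of every line through $(0,1)$. Hence $\one$ is interior to the convex hull of the vectors \eqref{eq:curve}, within the hyperplane $p_1+p_2=2$. Steinitz's theorem states that an interior point of a convex hull in $\R^j$ is interior to the hull of at most $2j$ of the points. Since $2k-2\le n$, we can choose $n$ generic vectors \eqref{eq:curve} and positive multiples of them with $\sum_xp(x)=\one$.

\emph{The pair.} Take $\pi_2=2\pi_1$. Let $A_r$ be the identity with its second column replaced by $(\iota_1+\iota_2)/2$. At $\epsilon=0$ it replaces $p_1$ by $(p_1+p_2)/2$ and leaves the other propensities unchanged. Call the new inverse propensities $\tilde\rho$. For $m<r$ let $A_m=C$, the identity with its first column replaced by $3\iota_1-3\iota_2+\iota_3$. Then \eqref{eq:harm} says that $\rho=C^\top\tilde\rho$.

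Choose generic $z$ in the open set where all $z_m(x)$ and $Cz_m(x)$ are positive. This set is nonempty: take $z>0$ with $z_{m,2}>3z_{m,1}$. Then $q^\epsilon$ and $Aq^\epsilon$ are positive for small $\epsilon>0$. By the proof of Lemma~\ref{lem:rank}, $J_0(z)$ is invertible. The map
\[
 (A',\epsilon)\mapsto\big(e(A'q^\epsilon)-e(Aq^\epsilon)\big)/\epsilon
\]
extends smoothly to $\epsilon=0$. It vanishes at $(I,0)$ because $\rho=C^\top\tilde\rho$, and its derivative in $A'$ there is $J_0(z)$. The implicit function theorem gives $A'(\epsilon)\to I$ with $e(A'q^\epsilon)=e(Aq^\epsilon)$. For small $\epsilon>0$, the array $A'q^\epsilon$ is positive and $J(A'q^\epsilon)$ is invertible.

Finally, by \eqref{eq:Gamma},
\[
 \big(\Gamma_1(A,q^\epsilon)-\Gamma_1(A',q^\epsilon)\big)/\epsilon\to V(1)z_1(1)-V(2)z_1(2),
\]
where $V(x)=C^{-1}\operatorname{diag}(\tilde\rho(x))\,C-\operatorname{diag}(\rho(x))$. The trace of $V(1)$ is $\tilde\rho_1(1)-\rho_1(1)$, which is nonzero because $d\ne0$ at arm 1. So the limit is nonzero for generic $z$, and $(A'q^\epsilon,\,AA'^{-1})$ is a splitting pair. \qed

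\subsection{Too few arms}\label{app:few}

Let $n(r-1)<rD$. Dots denote derivatives at $A=I$ in a direction $B\in\fg^r$. From \eqref{eq:Gamma},
\[
 (\dot\Lambda_{m,x})_w=\dot\rho_w(x)q_{m,w}(x)+\sum_{v\ne w}(B_m)_{wv}\big(\rho_w(x)-\rho_v(x)\big)q_{m,v}(x),\qquad \one\cdot\dot\Lambda_{m,x}=\dot e_m(x).
\]
We claim that for generic $q$ some $B\in\ker J(q)$ has $\dot\Gamma\ne0$.

Otherwise, appending $\dot\Gamma$ to $J$ does not raise its generic rank. By symmetry the same holds for every pair of arms. So the map $\Sigma:B\mapsto\big(JB,(\dot\Lambda_{m,x}-\dot\Lambda_{m,1})_{m<r,\,x\le n}\big)$ has rank at most $n(r-1)$ everywhere. The same bound holds for $\Sigma_0=\lim\Sigma(q^\epsilon)/\epsilon$, in which $(\dot\Lambda_{m,\cdot})_w$ is replaced by
\begin{equation}\label{eq:Lam0}
 h_wz_{m,w}+\sum_{v\ne w}(B_m)_{wv}(\rho_w-\rho_v)z_{m,v}.
\end{equation}
Take $p$ generic. In each of three cases we contradict the rank bound.

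\emph{Case $n\ge2k-1$.} If $\Sigma_0B=0$, then \eqref{eq:Lam0} is constant over the arms. Fix $m$ and $w$. Take $z_m(x)=0$ at one arm, $z_m(x)=\iota_v$ at one arm for each $v\ne w$, and $z_m(x)=\iota_w$ at $k-1$ arms. Constancy then forces the off-diagonal entries in row $w$ of both $B_m$ and $B_r$ to vanish. This is a rank condition, so for generic $z$ it holds for all $m$ and $w$ at once. Thus $\Sigma_0$ has rank $rD>n(r-1)$.

\emph{Case $n\le2k-2$ and $k\ge3$.} Set $B_r=0$. For generic $z$, the $k-1$ coefficients in \eqref{eq:Lam0} contribute rank $\min(k-1,n-1)$ modulo constants, separately for each $m$ and $w$. The total is $(r-1)k\min(k-1,n-1)$. This exceeds $n(r-1)$, since $k(k-1)>2k-2\ge n$ and $k(n-1)>n$.

\emph{Case $n=k=2$.} Take $z_m(x)=\iota_x$. At the two arms, the vectors \eqref{eq:Lam0} are
\[
 \big(h_1(1),\ (B_m)_{21}(\rho_2-\rho_1)(1)\big)\quad\text{and}\quad\big((B_m)_{12}(\rho_1-\rho_2)(2),\ h_2(2)\big).
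\]
On $\ker\Sigma_0$ they are equal and their entries sum to zero. So $B_r$ determines each $B_m$, and $B_r$ satisfies the nontrivial equation $h_1(1)+h_2(2)=0$. The rank is at least $2r-1>2(r-1)$.

This proves the claim. Near a generic $q$ the rank of $J$ is constant. So the solutions $A$ near $I$ form a manifold with tangent space $\ker J(q)$. Take a curve in it with $\dot\Gamma\ne0$. For positive $q$ and $G$, the transformation \eqref{eq:gauge} along this curve gives twins. The derivative of their effect is $\sum_mg_m\cdot\dot\Gamma_m$, which is nonzero for $g$ outside a hyperplane. Fubini's theorem completes the proof. \qed

\subsection{Too few outcome values}\label{app:coarse}

Let $\ell<k$ and fix a generic $G$. For each $m$ choose $\nu_m\neq0$ with $\sum_w\nu_{m,w}G_{m,w}=0$. Each $G_{r,w}$ is a linear combination of the others, so we may take $\nu_r$ with no zero entry. Also $g_1-g_r$ is not a multiple of $\one$.

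Replacing $q_m(x)$ by $q_m(x)+\alpha_m(x)\nu_m$ at the arms preserves the observational law. Put $\alpha_r(1)=s$, $\alpha_r(2)=-s$ and $\alpha_r(x)=0$ otherwise. We solve the experimental equations for the remaining $\alpha_m(x)$. At $q^0$ their Jacobian is diagonal, with entries $\rho(x)\cdot\nu_m$, and these are nonzero for generic $p$. So for generic $q$ the implicit function theorem gives a curve of twins indexed by $s$. The derivative $\dot\Delta$ at $s=0$ is rational in $q$. It remains to show that it is not identically zero.

Evaluate it at $q^\epsilon$, with $z_1(1)=\iota_w$ and all other $z_m(x)=0$. Among $m<r$, only $\dot\alpha_1(1)$ is nonzero, and
\[
 \dot\alpha_1(1)=-\frac{\epsilon\,\dot\rho_w(1)}{\rho(1)\cdot\nu_1},\qquad \dot\rho_w(1)=-\frac{\rho_w(1)\,\nu_{r,w}}{\bar q_w(1)}+O(\epsilon).
\]
Since $\tau(x)=g_r\cdot\pi+\sum_{m<r}(g_m-g_r)\cdot(\rho(x)\circ q_m(x))$, we obtain
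\[
 \dot\Delta=\epsilon\,\dot\rho_w(1)\Big[(g_1-g_r)_w-\frac{(g_1-g_r)\cdot(\rho(1)\circ\nu_1)}{\rho(1)\cdot\nu_1}\Big].
\]
The fraction does not depend on $w$, and $g_1-g_r$ is not constant. So $\dot\Delta\ne0$ for some $w$ and all small $\epsilon\ne0$. \qed

\end{document}
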